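\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title[Minimax Regret of Sampled-Data ANC]{Exact Asymptotic Minimax Regret of Sampled-Data Active Noise Control with a Known Secondary Path}
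\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive algorithms for active noise control are usually analyzed one at a time.
Such analyses do not tell how close the best causal controller comes to the Wiener filter chosen in hindsight.
In this article, we answer this question for a sampled-data system with a continuous-time cost, when the secondary path is known, stable, and rational up to a delay.
For every bounded, persistently exciting reference, and arbitrary residual disturbances of bounded power, we determine the minimax regret over $T$ periods up to a factor $1+o(1)$.
It has order $\log T$ and is attained by one recursive algorithm.
If the reference is tonal, with no more spectral lines than the filter has taps, the constant is given by the largest eigenvalue of a Pick matrix of the inner factor of the lifted secondary path.
The filtered-$x$ least squares controller can miss this constant by an arbitrarily large factor.
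\end{abstract}

\maketitle

\section{Introduction}
A feedforward \emph{active noise control} (ANC) system measures a reference signal, filters it digitally, and drives a loudspeaker so as to cancel a disturbance at an error microphone \cite{EllNel}.
The filter has to be learned during operation, and its output reaches the microphone only through a dynamical system, the \emph{secondary path}.
The filtered-$x$ algorithm \cite{Mor} is the standard way to account for this path.

Nagahara, Hamaguchi, and Yamamoto \cite{NHY} observed that the quantity to be minimized is the energy of the \emph{continuous-time} error.
By lifting \cite{Yam,CheFra}, they obtained the optimal FIR (finite impulse response) filter for this cost, called the Wiener solution.
It depends on the whole future of the noise, so they proposed a causal algorithm that aims at it.
This raises a basic question: how much more error energy than the Wiener solution must \emph{any} causal controller incur, and which property of the secondary path decides the amount?
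The excess energy is called the \emph{regret}.

Several lines of work bear on this question.
Robustness and statistical analyses of the filtered-$x$ algorithm \cite{RupSay,MiyKaj,YanGuoYan} describe particular update rules.
The $H^\infty$ optimality of LMS (least mean square) adaptation \cite{HSK} led to an estimation-based design for ANC \cite{SHHC}, which bounds an energy gain but does not determine the regret.
In online linear regression, where there is no secondary path, the optimal regret with $N$ parameters and unit-bounded data is asymptotically $N\log T$ \cite{Vov,AzoWar}.
A pure delay can be handled by interleaving copies of an undelayed predictor \cite{WeiOrd}, but this device does not extend to general dynamics.
For known linear plants with adversarial disturbances and feedback comparators, regret $O(\log^3T)$ is obtained in \cite{FosSim}, and polylogarithmic regret under partial observation in \cite{Sim}.
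These results concern the order of growth.
To our knowledge, the leading constant has not been found for general secondary path dynamics, even in discrete time.

The key idea of this article is to measure the output energy that past inputs have made unavoidable, but that the microphone has not yet heard.
We compare this \emph{committed energy} with the energy already heard, and denote the largest ratio at time $n$, over all filters, by $\ell_n$.
For a known stable secondary path that is rational up to a delay, we show that the best competitive ratio against the regularized Wiener cost is exactly $1+\sup_n\ell_n$.
Our main result, Theorem~\ref{thm:main}, assumes in addition a bounded and persistently exciting reference.
It states that the minimax regret, for sampling period $h$ and residual power at most $\sigma^2$, is
\[
 \bigl(1+o(1)\bigr)\,\sigma^2h\sum_{n<T}\ \max_{n\le m<T}\ell_m .
\]
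The lower bound holds for all causal controllers, linear or not, even if they know the reference in advance.
For tonal references we evaluate the sum in closed form, in terms of the inner (all-pass) factor of the lifted path and its group delay.

Some ingredients are classical.
The committed energy is a cheap-control cost, as in the theory of performance limitations \cite{QiuDav,CHQM}.
The algorithm follows the worst-case certainty equivalence principle of $H^\infty$ control \cite{BasBer}.
The lower bound uses a martingale whose mean follows the current estimate, an idea familiar from minimax online learning \cite{TakWar}.
What is added here is that, for a dynamical path, the upper and lower bounds can be made to meet.

The paper is organized as follows.
Section~\ref{sec:problem} states the problem.
Section~\ref{sec:main} gives the algorithm and the optimality theorems.
Section~\ref{sec:tones} computes the constant for tonal noise and its fast-sampling limit.
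Section~\ref{sec:example} compares it with that of least squares adaptation.
Section~\ref{sec:conc} concludes.

\subsection*{Notation}
\begin{description}
\item[$f_n$] the $n$th term of a sequence. A continuous-time signal is identified with its lifted sequence $f_n=f(nh+\cdot)\in L^2[0,h)$.
\item[$f_{<n}$, $f_{\ge n}$, etc.] the sequence $f$, set to zero outside the indicated times.
\item[$|\cdot|$, $\|\cdot\|$] the Euclidean norm, and the $L^2$ or $\ell^2$ norm. Inner products are conjugate linear in the first argument.
\item[$\zeta$] the unit delay $z^{-1}$. A rational function of $\zeta$ is \emph{stable} if it has no pole in $|\zeta|\le1$. It also denotes the corresponding causal convolution.
\item[$C$] a constant independent of the time indices, which may change from line to line.
\end{description}

\section{Problem Formulation}
\label{sec:problem}
We use the sampled-data model of \cite{NHY}.
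The controller output $y_n$, which is zero for $n<0$, passes through a zero-order hold of period $h$ and the secondary path $F(s)$.
Let $g$ be the response of $F$ to the unit pulse on $[0,h)$, and put $G(\zeta):=\sum_{j\ge0}g_j\zeta^j$.
For a locally square integrable disturbance $d$ on $[0,\infty)$, the error and the cost are
\[
 e=d-Gy,\qquad J_T:=\int_0^{Th}e(t)^2\,\dd t=\sum_{n<T}\|e_n\|^2 .
\]

The reference $x$ enters through the vectors
\[
 X_n:=\bigl[x(nh),x(nh-h),\dots,x(nh-(N-1)h)\bigr]^\top,\qquad n\ge0 .
\]
The delay line may be empty or filled at time $0$.
We write $\cX$ for the span of all $X_n$ and suppose $\cX\ne\{0\}$.
The FIR filter $\alpha\in\Real^N$ produces the input $y^\alpha_n:=X_n^\top\alpha$, $n\ge0$, and the sound $u^\alpha:=Gy^\alpha$.
Its cost, and the Gram matrix $\Phi_n$, are defined by
\[
 J_T(\alpha):=\sum_{n<T}\|d_n-u^\alpha_n\|^2,\qquad
 \alpha^\top\Phi_n\alpha:=\sum_{m<n}\|u_m^\alpha\|^2 .
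\]
A minimizer of $J_T(\alpha)$ is a Wiener solution for the horizon $T$.

A \emph{causal controller} chooses $y_n$ as an arbitrary function of $x$ and $e_0,\dots,e_{n-1}$.
Since $F$ is known, this is the same as a function of $x$ and $d_0,\dots,d_{n-1}$.
For $\sigma,\varrho>0$, let $\cD(\sigma,\varrho)$ be the set of disturbances for which there is an $\alpha$ with
\begin{equation}
 |\alpha|\le\varrho,\qquad J_t(\alpha)\le\sigma^2ht\quad\text{for all }t=1,2,\dots .
 \label{eq:class}
\end{equation}
That is, some filter leaves a residual of average power at most $\sigma^2$.
The residual is otherwise arbitrary.
In particular, unlike \cite{NHY}, we do not require $d$ to be the output of a linear primary path driven by $x$.

\begin{problem}
Given $F$, $h$, and $x$, find the asymptotic value of the minimax regret
\[
 \cR_T:=\inf_{\text{causal controllers}}\ \sup_{d\in\cD(\sigma,\varrho)}\Bigl[J_T-\min_{\alpha\in\Real^N}J_T(\alpha)\Bigr],
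\]
and a controller that attains it.
\end{problem}

The first assumption below is in force throughout. The second is used only where it is named.

\begin{assumption}
\label{ass:F}
The secondary path is known and equals $\e^{-st_d}F_0(s)$, where $t_d\ge0$ and $F_0\neq0$ is real rational, proper, and stable.
\end{assumption}

\begin{assumption}[Persistent excitation]
\label{ass:PE}
The sequence $X_n$ is bounded, and there is $\delta>0$ such that, for all large $n$, $a^\top\Phi_na\ge\delta n|a|^2$ for every $a\in\cX$.
\end{assumption}

\section{Minimax Sampled-Data Adaptive Algorithm}
\label{sec:main}
In this section, we define the committed energy, build an algorithm on it, and prove that the algorithm is optimal.

\subsection{Committed Energy}
We begin with the inner-outer factorization of the lifted path.

\begin{lemma}
\label{lem:factor}
We have $G=\Theta G_o$, where $\Theta$ and $G_o$ are stable real rational functions with the following properties.
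\begin{enumerate}
\item $\Theta$ takes values in a finite-dimensional subspace of $L^2[0,h)$, and $\|\Theta(\zeta)\|=1$ for $|\zeta|=1$. Thus $\Theta$ is an isometry on $\ell^2$.
\item $G_o$ is scalar and has no zero in $|\zeta|\le1$, except possibly $\zeta=1$ when $F(0)=0$.
\item $L\Theta=\zeta^D$ for some integer $D\ge0$ and some stable rational row $L$.
\end{enumerate}
\end{lemma}
\pf See Appendix~\ref{app:factor}. \epf

Fix $\rho\in(0,1)$ such that the $j$th coefficients of $G$ and $\Theta$ are $O(\rho^j)$, and fix $\bar\gamma>1$ with $\bar\gamma\rho^2<1$.
For $1\le\gamma\le\bar\gamma$ and an input $y$ given up to time $n$, define
\begin{equation}
 \cE_n^\gamma(y):=\inf_{y'}\sum_{m\ge n}\gamma^{m-n}\|(Gy')_m\|^2,
 \label{eq:E}
\end{equation}
where $y'$ agrees with $y$ up to time $n$ and vanishes from some later time on.
Define $\cP^\gamma_n(y)$ in the same way, with agreement only up to time $n-1$.
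Both are squared distances from a subspace, and hence nonnegative quadratic forms in $y$.
They are nondecreasing in $\gamma$, and
\begin{equation}
 \cP_n^\gamma(y)=\min_{y_n}\cE_n^\gamma(y),\qquad
 \cE_n^\gamma(y)=\|(Gy)_n\|^2+\gamma\,\cP_{n+1}^\gamma(y).
 \label{eq:DP}
\end{equation}
We call $\cE_n:=\cE_n^1$ the \emph{committed energy}.
For later use, the next lemma allows inputs with an infinite past.

\begin{lemma}
\label{lem:energy}
Let $y$ be bounded on the times $m\le n$, and put $f:=\Theta\bigl[(G_oy)_{\le n}\bigr]$. Then the following hold, with constants depending only on $F$ and $h$.
\begin{enumerate}
\item $\cE_n(y)=\|f_{\ge n}\|^2$.
\item $\|f_{\ge n+j}\|\le C\rho^j\|f_{\ge n}\|$ for $j\ge0$.
\item For $T>n$ and every scalar sequence $\psi$, bounded or not, that vanishes up to time $n$,
\[
 \|(f_{\ge n}-\Theta\psi)_{<T}\|^2\ge\bigl(1-C\rho^{2(T-n)}\bigr)\|f_{\ge n}\|^2 .
\]
\item $\cE_n^\gamma(y)\le C\sum_{j\ge0}\rho^jy_{n-j}^2$. Also $\cE_n^\gamma(y)-\cE_n(y)\le\eta(\gamma)\sup_{m\le n}y_m^2$, where $\eta(\gamma)\to0$ as $\gamma\downarrow1$.
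\end{enumerate}
\end{lemma}
\pf See Appendix~\ref{app:energy}. \epf

Define symmetric matrices by $a^\top E_n^\gamma a:=\cE_n^\gamma(y^a)$ and $E_n:=E_n^1$.
Let $r_n\in\Real^N$ be the sequence $X_n$ filtered by $G_o$ from zero initial state.
For $y=y^a$ we have $f_{<n}=u^a_{<n}$ and $\|f\|^2=\sum_{m\le n}(r_m^\top a)^2$. Hence
\begin{equation}
 E_n=\sum_{m\le n}r_mr_m^\top-\Phi_n .
 \label{eq:En}
\end{equation}
In words, $E_n$ is the energy that has entered the inner factor minus the energy that has left it.
Fix $\lambda>0$ and put
\begin{equation}
 \ell_n^\gamma:=\max_{a\ne0}\frac{a^\top E_n^\gamma a}{\lambda|a|^2+a^\top\Phi_na},\qquad
 \ell_n:=\ell_n^1,\qquad
 \Lambda_T:=\sum_{n<T}\ \max_{n\le m<T}\ell_m .
 \label{eq:ell}
\end{equation}
The first maximum is attained in $\cX$, since a component orthogonal to $\cX$ does not affect $y^a$.

\subsection{The Algorithm}
Take sequences $b_n>0$, $c_n\ge1$, and $\bar\gamma\ge\gamma_0\ge\gamma_1\ge\dots\ge1$ with
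\begin{equation}
 b_n\ge\ell_n^{\gamma_n},\qquad b_{n+1}\ge b_n/\gamma_n .
 \label{eq:cond}
\end{equation}
At time $n$, the controller computes
\begin{equation}
\begin{split}
 \alpha[n]&:=\operatorname*{arg\,min}_{\alpha}\Bigl\{\lambda|\alpha|^2+\sum_{m<n}c_m\|d_m-u_m^\alpha\|^2-b_n^{-1}\cP_n^{\gamma_n}(y-y^\alpha)\Bigr\},\\
 y_n&:=\operatorname*{arg\,min}_{y_n}\ \cE_n^{\gamma_n}\bigl(y-y^{\alpha[n]}\bigr),
\end{split}
\label{eq:alg}
\end{equation}
taking the minimizer of least norm in case of a tie.

The first line is least squares with a negative correction.
The correction favors those filters against which the past inputs would turn out most costly.
The second line applies the filter $\alpha[n]$, plus a linear feedback from the difference between the actual state of $G$ and the state that $\alpha[n]$ would have produced.
Since $G$ is rational, $\cP_n^\gamma$ is a quadratic form in a finite-dimensional state, and \eqref{eq:alg} is a recursion with fixed memory.
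It uses $e_n$ only through its projection on the span of the $g_j$, that is, through finitely many integrals per period.

\begin{lemma}
\label{lem:alg}
Under \eqref{eq:cond}, the algorithm \eqref{eq:alg} is well defined, and for all $d$, $\alpha$, and $T$,
\begin{equation}
 \sum_{n<T}\frac{\|e_n\|^2}{c_n^{-1}+b_n}\le\lambda|\alpha|^2+\sum_{n<T}c_n\|d_n-u_n^\alpha\|^2 .
 \label{eq:basic}
\end{equation}
\end{lemma}
\pf
Let $Q_T(\alpha)$ be the right side of \eqref{eq:basic} minus the left side.
We show by induction that
\[
 W_n(\alpha):=Q_n(\alpha)-b_n^{-1}\cP_n^{\gamma_n}(y-y^\alpha)\ge0\quad\text{for all }\alpha .
\]
This holds for $n=0$, where the last term is zero.
Suppose it holds for $n$.
A nonnegative quadratic function attains its minimum, and $W_n$ differs from the objective in \eqref{eq:alg} by a constant.
So $\alpha[n]$ exists and minimizes $W_n$.
With $y_n$ chosen by \eqref{eq:alg}, put
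\[
 W_n'(\alpha):=Q_n(\alpha)-b_n^{-1}\cE_n^{\gamma_n}(y-y^\alpha).
\]
By \eqref{eq:DP}, the quadratic function $W_n-W_n'$ is nonnegative and vanishes at $\alpha[n]$.
Hence $\alpha[n]$ is a stationary point of $W_n'$.
The quadratic part of $W_n'$ is at least $\lambda I+\Phi_n-b_n^{-1}E_n^{\gamma_n}$, which is positive semidefinite by \eqref{eq:cond}.
Therefore $W_n'\ge W_n'(\alpha[n])=W_n(\alpha[n])\ge0$.

Now fix $\alpha$, and write $v:=d_n-u_n^\alpha$ and $w:=(G(y-y^\alpha))_n$, so that $e_n=v-w$.
The Cauchy--Schwarz inequality gives
$\|e_n\|^2\le(c_n^{-1}+b_n)(c_n\|v\|^2+b_n^{-1}\|w\|^2)$.
Combining this with $W_n'\ge0$ and \eqref{eq:DP}, we obtain
\[
 Q_{n+1}(\alpha)\ge Q_n(\alpha)-b_n^{-1}\|w\|^2\ge\gamma_nb_n^{-1}\,\cP_{n+1}^{\gamma_n}(y-y^\alpha).
\]
Since $\gamma_n/b_n\ge1/b_{n+1}$ and $\gamma_n\ge\gamma_{n+1}$, it follows that $W_{n+1}\ge0$.
\epf

\subsection{Optimal Competitive Ratio}
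We next construct the disturbances used in the lower bounds.
Let $\ell_n>0$ and $s_n>0$.
Take a maximizer $a_n\in\cX$ for $\ell_n$ in \eqref{eq:ell}, scaled so that
\begin{equation}
 \lambda|a_n|^2+a_n^\top\Phi_na_n=\frac{\ell_ns_n}{1+\ell_n}.
 \label{eq:scale}
\end{equation}
Let $f^{(n)}$ be the signal $f$ of Lemma~\ref{lem:energy} for $y=y^{a_n}$, and put
\[
 v^{(n)}:=\ell_n^{-1}f^{(n)}_{\ge n}-u^{a_n}_{<n},\qquad d^{(n)}:=u^{a_n}+v^{(n)} .
\]
We have $\|f^{(n)}_{\ge n}\|^2=a_n^\top E_na_n=\ell_n^2s_n/(1+\ell_n)$, and therefore
\begin{equation}
 \|v^{(n)}\|^2+\lambda|a_n|^2=s_n .
 \label{eq:s}
\end{equation}
The disturbance $d^{(n)}$ is silent before time $n$.
The filter $a_n$ pays a small price before time $n$, and in return is prepared when the disturbance arrives.
No causal controller can do the same, even when many such disturbances overlap.

\begin{lemma}
\label{lem:test}
Let $n$ range over a set of times below $T$ with $\ell_n>0$.
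Let $\xi_n\in\{0,\pm1\}$ be random, with mean zero given all earlier $\xi_m$, and put $\pi_n:=\Ex\xi_n^2$.
For $d=\sum_n\xi_nd^{(n)}$, every causal controller satisfies
\[
 \Ex J_T\ge\sum_n\pi_n(1+\ell_n)s_n\bigl(1-C\rho^{2(T-n)}\bigr).
\]
\end{lemma}
\pf
We may discard the times with $\pi_n=0$.
Since $u^{a_n}=f^{(n)}+\Theta[(G_oy^{a_n})_{>n}]$,
\[
 d^{(n)}=(1+\ell_n^{-1})f^{(n)}_{\ge n}+\Theta\bigl[(G_oy^{a_n})_{>n}\bigr].
\]
The input $y_m$ depends only on the $\xi_l$ with $l<m$, so $\Ex[\xi_ny_m]=0$ for $m\le n$.
The $\xi_n$ are orthogonal. Hence
\[
 \Ex[\xi_ne]=\pi_nd^{(n)}-G\,\Ex[\xi_ny]=\pi_n(1+\ell_n^{-1})\bigl(f^{(n)}_{\ge n}-\Theta\psi\bigr)
\]
for some $\psi$ that vanishes up to time $n$.
Bessel's inequality gives $\Ex J_T\ge\sum_n\pi_n^{-1}\|\Ex[\xi_ne]_{<T}\|^2$.
Now apply Lemma~\ref{lem:energy}(3), and note that $(1+\ell_n^{-1})^2\|f^{(n)}_{\ge n}\|^2=(1+\ell_n)s_n$.
\epf

A single time $n$ already gives an exact result.
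It needs no assumption on $x$, and so covers the finite-energy noise of \cite{NHY}.
It may be read as the coupling condition of $H^\infty$ control \cite{BasBer}, solved in closed form for the present problem.

\begin{theorem}[Competitive ratio]
\label{thm:ratio}
Let $\lambda,b>0$. There is a causal controller with
\[
 J_T\le(1+b)\min_\alpha\bigl\{J_T(\alpha)+\lambda|\alpha|^2\bigr\}\quad\text{for all $d$ and $T$}
\]
if and only if $b\ge\sup_n\ell_n$.
\end{theorem}
\pf
For sufficiency, use Lemma~\ref{lem:alg} with $b_n=b$ and $c_n=\gamma_n=1$.
For necessity, fix $n$ with $\ell_n>0$ and take $d=\pm d^{(n)}$ with a fair sign.
By \eqref{eq:s}, the minimum is at most $s_n$ for either sign.
Lemma~\ref{lem:test} with $T\to\infty$ gives $1+\ell_n\le1+b$.
\epf

\subsection{Minimax Regret}
For the regret, we run \eqref{eq:alg} with
\begin{equation}
 c_n=1,\quad \gamma_n=1+\frac{\bar\gamma-1}{\sqrt{n+1}},\quad
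 b_0=\max\{1,\ell_0^{\gamma_0}\},\quad
 b_n=\max\Bigl\{\frac{b_{n-1}}{\gamma_{n-1}},\ \ell_n^{\gamma_n}\Bigr\}.
 \label{eq:tuning}
\end{equation}
This controller uses only past and present samples of $x$. It does not use $T$, $\sigma$, or $\varrho$.

For the matching lower bound, we superpose many of the $d^{(n)}$.
The following lemma shows that the sum rarely leaves the admissible class.

\begin{lemma}
\label{lem:power}
Suppose Assumption~\ref{ass:PE}. Let $0<\vartheta<1$ and $\varrho>0$.
Let $n_0<n_1<\dots<n_I$, with $n_0$ sufficiently large, and with $\ell_{n_i}>0$ and $s_{n_i}=\vartheta^2(n_i-n_{i-1})$ for $i\ge1$.
Let $\varepsilon_1,\dots,\varepsilon_I$ be independent fair signs.
Then, with probability at least $1-Cn_0^{-1/2}$, we have for every $k\le I$
\begin{equation}
 \Bigl|\sum_{i=1}^k\varepsilon_ia_{n_i}\Bigr|\le\varrho,\qquad
 \Bigl\|\sum_{i=1}^k\varepsilon_iv^{(n_i)}_{<t}\Bigr\|^2\le t\quad\text{for all }t\ge1 .
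 \label{eq:good}
\end{equation}
Here $C$ depends on $\vartheta$ and $\varrho$, but not on $I$ or the times $n_i$.
\end{lemma}
\pf See Appendix~\ref{app:power}. \epf

\begin{theorem}[Minimax regret]
\label{thm:main}
Suppose Assumptions~\ref{ass:F} and~\ref{ass:PE}, and let $\sigma,\varrho,\lambda>0$. Then
\[
 \cR_T=\bigl(1+o(1)\bigr)\,\sigma^2h\,\Lambda_T\qquad(T\to\infty),
\]
and the controller \eqref{eq:alg}, \eqref{eq:tuning} attains this asymptotic value. Moreover,
\begin{equation}
 (\dim\cX)\log T-C\le\Lambda_T\le C\log T\qquad(T\ge2).
 \label{eq:order}
\end{equation}
\end{theorem}
\pf
\emph{Order of $\Lambda_T$.}
By Lemma~\ref{lem:energy}(4) and Assumption~\ref{ass:PE},
\begin{equation}
 \ell_n\le\ell_n^{\gamma_n}\le\frac{C}{n+1},\qquad \ell_n^{\gamma_n}=\ell_n+o(1/n).
 \label{eq:ellbound}
\end{equation}
This gives the right inequality in \eqref{eq:order}.
Put $H_n:=\lambda I+\sum_{m<n}r_mr_m^\top$.
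Since $\Theta$ is a causal isometry, $\lambda I+\Phi_n\le H_n$, and then $E_n\ge r_nr_n^\top$ by \eqref{eq:En}.
Hence $\ell_n\ge r_n^\top H_n^{-1}r_n\ge\log(\det H_{n+1}/\det H_n)$.
Summation gives $\Lambda_T\ge\log\det(I+\Phi_T/\lambda)$, which proves the left inequality.

It remains to show that $\cR_T=\sigma^2h\Lambda_T+o(\log T)$.
By scaling $d$, $y$, and $\varrho$, we may assume $\sigma^2h=1$.

\emph{Upper bound.}
Let $d\in\cD(\sigma,\varrho)$, and let $\alpha$ satisfy \eqref{eq:class}. We may take $\alpha\in\cX$.
Put $A_t:=\sum_{n<t}\|e_n\|^2/(1+b_n)$.
Lemma~\ref{lem:alg} gives $A_t\le\lambda\varrho^2+t$ for every $t$.
Let $\hat\alpha\in\cX$ minimize $J_T(\cdot)$.
Then $(\hat\alpha-\alpha)^\top\Phi_T(\hat\alpha-\alpha)=J_T(\alpha)-J_T(\hat\alpha)\le T$, so $|\hat\alpha|\le\varrho+\delta^{-1/2}$ for large $T$.
Lemma~\ref{lem:alg} also gives $A_T\le\lambda|\hat\alpha|^2+J_T(\hat\alpha)$.
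With the nonincreasing sequence $b_n^*:=\max_{n\le m<T}b_m$, summation by parts yields
\begin{equation}
\begin{split}
 J_T-J_T(\hat\alpha)&\le\lambda|\hat\alpha|^2+\sum_{n<T}b_n^*(A_{n+1}-A_n)\\
 &\le\lambda|\hat\alpha|^2+\lambda\varrho^2b_0^*+\sum_{n<T}b_n^* .
\end{split}
\label{eq:abel}
\end{equation}
The first two terms are bounded uniformly in $d$ and $T$.

By \eqref{eq:tuning}, $b_n$ is the largest of $b_0/(\gamma_0\cdots\gamma_{n-1})$ and the numbers $\ell_j^{\gamma_j}/(\gamma_j\cdots\gamma_{n-1})$, $j\le n$.
Fix $\vartheta\in(0,1)$.
For $j<\vartheta n$, the denominator is at least $\exp(c\sqrt n)$, with $c>0$ depending on $\vartheta$.
So \eqref{eq:ellbound} gives $b_n\le\max_{\vartheta n\le j\le n}\ell_j+o(1/n)$.
Put $\ell_n^*:=\max_{n\le m<T}\ell_m$.
Then $b_n^*\le\ell^*_{\lceil\vartheta n\rceil}+o(1/n)$, uniformly in $T$.
Since $\ell^*$ is nonincreasing, comparison with an integral gives
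\[
 \sum_{n<T}b_n^*\le\vartheta^{-1}\Lambda_T+o(\log T).
\]
Insert this in \eqref{eq:abel} and let $\vartheta\uparrow1$.
The regret is at most $\Lambda_T+o(\log T)$, uniformly over $\cD(\sigma,\varrho)$.

\emph{Lower bound.}
Fix $\vartheta\in(0,1)$ and a large $n_0$, and put $T':=\lfloor T/2\rfloor$.
Let $n_1<\dots<n_I$ be the times $n\in(n_0,T']$ at which $\ell_n=\max_{n\le m\le T'}\ell_m>0$.
Choose $s_{n_i}$ as in Lemma~\ref{lem:power}.
Thus the disturbance saves its power and spends it at these times.
We have
\begin{equation}
 \sum_{i}\ell_{n_i}s_{n_i}=\vartheta^2\sum_{n_0<n\le T'}\ \max_{n\le m\le T'}\ell_m\ge\vartheta^2\Lambda_T-O(1),
 \label{eq:records}
\end{equation}
because $\ell_m\le C/T$ for $m>T'$. The $O(1)$ term depends on $n_0$.

Draw independent fair signs $\varepsilon_k$ in order.
Stop at the first $k$ for which at least one of the two values of $\varepsilon_k$ would violate \eqref{eq:good}.
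Set $\xi_{n_k}=\varepsilon_k$ before the stop, and $\xi_{n_k}=0$ from the stop on.
The decision to stop depends only on earlier signs, so Lemma~\ref{lem:test} applies.
Given a stop at $k$, the unstopped sum violates \eqref{eq:good} with probability at least $1/2$.
Hence Lemma~\ref{lem:power} gives $\pi_{n_k}\ge1-2Cn_0^{-1/2}$ for all $k$.

Put $d:=\sum\xi_nd^{(n)}$ and $\alpha:=\sum\xi_na_n$, so that $d-u^\alpha=\sum\xi_nv^{(n)}$.
By the stopping rule, \eqref{eq:class} holds for every outcome, so $d\in\cD(\sigma,\varrho)$.
Orthogonality and \eqref{eq:s} give $\Ex J_T(\alpha)\le\sum\pi_ns_n$.
Since $T-n_i\ge T/2$ and $\sum s_n\le T$, Lemma~\ref{lem:test} shows that every causal controller satisfies
\[
 \Ex\bigl[J_T-J_T(\alpha)\bigr]\ge\bigl(1-2Cn_0^{-1/2}\bigr)\sum_i\ell_{n_i}s_{n_i}-O(T\rho^T).
\]
By \eqref{eq:records}, $\liminf_T\cR_T/\Lambda_T\ge(1-2Cn_0^{-1/2})\vartheta^2$.
Let $n_0\to\infty$ and then $\vartheta\uparrow1$.
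\epf

The law of $d$ in this proof does not depend on the controller.
Hence the lower bound also holds for the expected regret of randomized controllers.

\subsection{References without Persistent Excitation}
With another tuning, the algorithm has logarithmic regret for every bounded reference, provided that $F(0)\neq0$ and the residual is bounded.
The weights $c_n$ below follow an idea of Moroshko and Crammer \cite{MorCra} for regression.
We do not claim that the constant here is optimal.

\begin{theorem}
\label{thm:noPE}
Suppose $F(0)\ne0$.
There are a constant $C$, depending only on $F$ and $h$, and a causal tuning of \eqref{eq:alg} such that, for all $x$ with $|x|\le1$ and all $d$, $\alpha$, $T\geq 1$,
\[
 J_T-J_T(\alpha)\le CN\Bigl(|\alpha|^2+\log(1+T)\max_{n<T}\|d_n-u_n^\alpha\|^2\Bigr).
\]
\end{theorem}
\pf
Take $\gamma_n=\bar\gamma$.
Lemma~\ref{lem:energy}(4) gives $E_n^{\bar\gamma}\le C\sum_{j\le n}\rho^jX_{n-j}X_{n-j}^\top\le C_1NI$, with $C_1\ge1$.
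Take $\lambda=2C_1N$, $b_0=1/2$, and $b_n=\max\{b_{n-1}/\bar\gamma,\ell_n^{\bar\gamma}\}$, so that $b_n\le1/2$.
With $c_n=1/(1-b_n)$, Lemma~\ref{lem:alg} gives
\[
 J_T-J_T(\alpha)\le\lambda|\alpha|^2+2\sum_{n<T}b_n\|d_n-u_n^\alpha\|^2 .
\]
By Lemma~\ref{lem:factor}, the stable filter $L/G_o$ maps $u^a$ to $\zeta^Dy^a$.
Hence $\sum_{m<n-D}X_mX_m^\top\le C\Phi_n$, and
$Z_n:=NI+\sum_{m\le n}X_mX_m^\top\le C(\lambda I+\Phi_n)$.
It follows that $\ell_n^{\bar\gamma}\le C\sum_{j\le n}\rho^jX_{n-j}^\top Z_{n-j}^{-1}X_{n-j}$.
Also $X_n^\top Z_n^{-1}X_n\le\log(\det Z_n/\det Z_{n-1})$, and these terms sum to at most $N\log(1+T)$ over $n<T$.
Since $b_n\le b_{n-1}/\bar\gamma+\ell_n^{\bar\gamma}$, we conclude that $\sum_{n<T}b_n\le CN\log(1+T)$.
\epf

\section{The Constant for Tonal Noise}
\label{sec:tones}
In this section, we evaluate $\Lambda_T$ for a real reference with samples
\begin{equation}
 x(nh)=\sum_{k=1}^MA_k\zeta_k^{-n},\qquad \zeta_k=\e^{-\jj\omega_kh},\quad A_k\ne0,\quad n>-N,
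 \label{eq:tones}
\end{equation}
where the $\zeta_k$ are distinct.
The real frequencies $\omega_k$ may lie beyond the Nyquist frequency.
Define the $M\times M$ matrix $\Pi$ by
\begin{equation}
 \Pi_{kl}:=\frac{1-\overline{\zeta_k}\zeta_l\ip{\Theta(\zeta_k)}{\Theta(\zeta_l)}}{1-\overline{\zeta_k}\zeta_l}\quad(k\ne l),\qquad
 \Pi_{kk}:=1+\tau_k,
 \label{eq:pick}
\end{equation}
where $\tau_k:=\ip{\Theta(\zeta_k)}{\zeta_k\Theta'(\zeta_k)}$ is the group delay of $\Theta$ at $\omega_k$, in samples.
This is the boundary Pick matrix of $\zeta\Theta(\zeta)$, known from interpolation theory \cite{Sar}.

\begin{theorem}[Tonal noise]
\label{thm:tones}
Suppose \eqref{eq:tones} with $M\le N$. If some $\zeta_k=1$, suppose also $F(0)\ne0$.
Then Assumption~\ref{ass:PE} holds, and
\[
 \lim_{T\to\infty}\frac{\cR_T}{\log T}=\sigma^2h\,\lambda_{\max}(\Pi).
\]
\end{theorem}
\pf
For $a\in\Real^N$, put $q_k:=G_o(\zeta_k)A_k\sum_{i=0}^{N-1}a_i\zeta_k^i$, where the $a_i$ are the entries of $a$.
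Call a vector $q$ \emph{symmetric} if conjugate points $\zeta_k$ carry conjugate entries.
By Lemma~\ref{lem:factor}, $G_o(\zeta_k)\ne0$.
By Lagrange interpolation, $a\mapsto q$ maps onto the symmetric vectors, and its kernel is $\cX^\perp$.
Up to an exponentially decaying transient, $r_n^\top a=\sum_kq_k\zeta_k^{-n}$.
Since $\|\Theta(\zeta_k)\|=1$ and the $\zeta_k$ are distinct,
\[
 a^\top\Phi_na=\bigl(n+O(1)\bigr)|q|^2 .
\]
This proves Assumption~\ref{ass:PE}.

For $0<|\zeta|\le1$, drive $\Theta$ by the input that equals $\zeta^{-i}$ at times $i\le0$ and is zero afterwards.
Let $K_\zeta$ be the output at times $i\ge0$. It is continuous in $\zeta$, in the $\ell^2$ norm.
At times $i<0$, the output is $\Theta(\zeta)\zeta^{-i}$.
For $|\zeta|,|\zeta'|<1$, the isometry of $\Theta$ gives
\[
 \frac1{1-\overline\zeta\zeta'}=\frac{\overline\zeta\zeta'\ip{\Theta(\zeta)}{\Theta(\zeta')}}{1-\overline\zeta\zeta'}+\ip{K_\zeta}{K_{\zeta'}} .
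\]
Passing to the unit circle, we get $\ip{K_{\zeta_k}}{K_{\zeta_l}}=\Pi_{kl}$.
For $k=l$, first let $\zeta\to\zeta_k$ and then let $\zeta'\to\zeta_k$ radially.
Now Lemma~\ref{lem:energy}(1) gives
\[
 a^\top E_na=\tilde q^*\Pi\tilde q+o(1)|q|^2,\qquad \tilde q_k:=q_k\zeta_k^{-n}.
\]
The map $q\mapsto\tilde q$ is an isometry of the symmetric vectors onto themselves.
Since $\Theta$ is real, $\Pi$ commutes with the conjugation whose fixed points are the symmetric vectors.
So $\Pi$ has a symmetric eigenvector for its largest eigenvalue.
Hence $n\ell_n\to\lambda_{\max}(\Pi)$ and $\Lambda_T/\log T\to\lambda_{\max}(\Pi)$.
Theorem~\ref{thm:main} completes the proof.
\epf

The constant depends neither on the amplitudes nor on $N\ge M$.
Since $\Pi\ge0$,
\[
 \max_k(1+\tau_k)\le\lambda_{\max}(\Pi)\le\sum_k(1+\tau_k).
\]

We next relate it to the analog path.
Let $z_i$ be the zeros of $F_0$ in the open right half plane, with multiplicity.
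The all-pass part of $F$ is
\[
 B(s):=\e^{-st_d}\prod_i\frac{z_i-s}{\overline{z_i}+s}.
\]
Define the matrix $\Pi^0$ by
\[
 \Pi^0_{kl}:=\frac{1-\overline{B(\jj\omega_k)}B(\jj\omega_l)}{\jj(\omega_l-\omega_k)}\quad(k\ne l),\qquad
 \Pi^0_{kk}:=t_d+\sum_i\frac{2\operatorname{Re}z_i}{|\jj\omega_k-z_i|^2}.
\]

\begin{theorem}[Fast-sampling limit]
\label{thm:fast}
Fix a real reference $x(t)=\sum_{k=1}^MA_k\e^{\jj\omega_kt}$ with distinct $\omega_k$, $A_k\neq0$, $M\le N$, and $F(\jj\omega_k)\ne0$. Then
\[
 \lim_{h\to0}\ \lim_{T\to\infty}\frac{\cR_T}{\log T}=\sigma^2\lambda_{\max}(\Pi^0).
\]
\end{theorem}
\pf
Theorem~\ref{thm:tones} applies for small $h$.
For a symmetric vector $p$, put $\phi(t):=\sum_kp_k\e^{\jj\omega_kt}$ and $y_i:=\phi(ih)$, $i\le0$.
Apply Lemma~\ref{lem:energy}(1) with $q_k=G_o(\zeta_k)p_k$, and use $|G_o|=\|G\|$ on the unit circle. This gives
\begin{equation}
 h\lambda_{\max}(\Pi)=\max_{p\ne0}\frac{\cE_0(y)}{\sum_kh^{-1}\|G(\zeta_k)\|^2|p_k|^2}.
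 \label{eq:ratio}
\end{equation}
A sampled and held exponential is uniformly within $O(h)$ of the exponential itself, and $F$ is bounded on $L^\infty$.
So $h^{-1}\|G(\zeta_k)\|^2\to|F(\jj\omega_k)|^2$.

By \eqref{eq:E}, $\cE_0(y)$ is the squared distance in $L^2[0,\infty)$ from $w^h$ to $F\mathcal S_h$.
Here $w^h$ is the response to the held input cut off at time $h$, and $\mathcal S_h$ consists of the compactly supported step functions on $[h,\infty)$ with mesh $h$.
By exponential stability, $w^h$ converges in $L^2[0,\infty)$ to the response $w$ to $\phi$ cut off at time $0$.
Every element of $L^2[0,\infty)$ is a limit of elements of $\mathcal S_h$ as $h\to0$.
Hence $\cE_0(y)$ tends to the squared distance from $w$ to $FL^2[0,\infty)$.

Write $F=BF_o$. The factor $F_o$ is stable rational with no zero in the open right half plane, so $F_oL^2[0,\infty)$ is dense in $L^2[0,\infty)$ by Beurling's theorem \cite{Dur}.
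The proof of Lemma~\ref{lem:energy}(1) now applies with $(B,F_o)$ in place of $(\Theta,G_o)$.
It identifies the limit as the output energy of $B$ on $t\ge0$, for the input $\sum_kq^0_k\e^{\jj\omega_kt}$ cut off at time $0$, where $q^0_k:=F_o(\jj\omega_k)p_k$.
For the inputs $\e^{st}$ and $\e^{s't}$ cut off at time $0$, with $\operatorname{Re}s,\operatorname{Re}s'>0$, the isometry of $B$ shows that these outputs have inner product
\[
 \frac{1-\overline{B(s)}B(s')}{\overline s+s'} .
\]
Passing to the imaginary axis gives $\cE_0(y)\to(q^0)^*\Pi^0q^0$.
The denominator of \eqref{eq:ratio} tends to $|q^0|^2$.
These are quadratic forms in finitely many variables, and the limit of the denominator is positive definite. So the maxima converge.
\epf

For one real tone of frequency $\omega>0$, write $B(\jj\omega)=\e^{-\jj\varphi(\omega)}$. Then
\[
 \lambda_{\max}(\Pi^0)=\varphi'(\omega)+\frac{|\sin\varphi(\omega)|}{\omega}.
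\]
In general, the limit in Theorem~\ref{thm:fast} is zero exactly when $F$ has no delay and no zero in the open right half plane.
The poles of $F$ do not enter it, however lightly damped they are.

\section{Example}
\label{sec:example}
We compare the optimum with filtered-$x$ least squares, which applies the regularized Wiener solution for the data seen so far:
\begin{equation}
 y_n=X_n^\top\operatorname*{arg\,min}_\alpha\bigl\{\lambda|\alpha|^2+J_n(\alpha)\bigr\}.
 \label{eq:RLS}
\end{equation}
Even for a constant reference, this controller pays for the group delay of the whole path.

\begin{proposition}
\label{prop:RLS}
Let $x\equiv1$, $N=1$, and $F(0)=1$, and put $t_g:=-F'(0)$.
The controller \eqref{eq:RLS} satisfies
\[
 \sup_{d\in\cD(\sigma,\varrho)}\ \liminf_{T\to\infty}\frac{J_T-\min_\alpha J_T(\alpha)}{\log T}\ge\sigma^2(h+2t_g).
\]
\end{proposition}
\pf
Let $\chi_n=\pm1$ change sign every $W$ samples, and let $d_n$ be the constant function $\sigma\chi_n$.
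Then \eqref{eq:class} holds with $\alpha=0$.
The sum $S_n:=\sum_{0\le m<n}\chi_m$ is periodic, and we extend it periodically to $n<0$.
The step response $u$ of $F$ satisfies $\|u_n-1\|=O(\rho^n)$.
Hence $y_n=(\sigma S_n+c)/n+O(n^{-2})$ for a constant $c$, and
\[
 (Gy)_n=\frac1n\sum_{j\ge0}g_j(\sigma S_{n-j}+c)+O(n^{-2}).
\]
Writing $\operatorname{av}$ for the mean over a period in $n$, and using $\operatorname{av}\chi_n=0$, we get
\[
 J_T-J_T(0)=-2\sigma^2\log T\sum_{j\ge0}\ip{1}{g_j}\operatorname{av}(\chi_nS_{n-j})+O(1).
\]
The identity $S_{n+1}^2-S_n^2=2\chi_nS_n+1$ gives
\[
 -\operatorname{av}(\chi_nS_{n-j})=\tfrac12+\sum_{i=1}^j\operatorname{av}(\chi_n\chi_{n-i}).
\]
This is at most $\frac12+j$ in absolute value, and tends to $\frac12+j$ as $W\to\infty$.
Finally, $\sum_j\ip1{g_j}=h$ and $\sum_jj\ip1{g_j}=\int_0^\infty(1-u(t))\,\dd t=t_g$.
Dominated convergence proves the claim.
\epf

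For the pure delay $F(s)=\e^{-sDh}$ with an integer $D\geq0$, the coefficient of $\log T$ is thus at least $\sigma^2h(2D+1)$ for least squares.
The optimum from Theorem~\ref{thm:tones} is $\sigma^2h(D+1)$, in agreement with the interleaving argument of \cite{WeiOrd}.
For $F(s)=1/(s+1)$, the coefficient for least squares is at least $2\sigma^2$ at every $h$, whereas the optimum tends to zero with $h$ by Theorem~\ref{thm:fast}.
The ratio of the two is therefore unbounded.

\section{Conclusion}
\label{sec:conc}
For a known secondary path and a bounded, persistently exciting reference, we have determined the asymptotic minimax regret of sampled-data ANC against residuals of bounded power.
We have also given a recursive controller that attains it.
The regret is governed by the energy stored in the inner factor of the lifted path.
For tonal noise with at most $N$ lines, it reduces to an eigenvalue of a Pick matrix.
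The analysis assumes an exact model of the path, an unsaturated loudspeaker, and exact integrals of the error over each period.
It does not determine the sharp constant when the residual is bounded in amplitude rather than in power.

\appendix
\section{Proof of Lemma \ref{lem:factor}}
\label{app:factor}
For $t>t_d+h$, the function $g(t)$ is a free response of the stable finite-dimensional system $F_0$.
So $G$ is stable rational, with values in a finite-dimensional subspace.
If $\operatorname{Re}s\ge0$ and $\zeta=\e^{-sh}$, then
\[
 \int_0^h\e^{-s\theta}G(\zeta)(\theta)\,\dd\theta=\int_0^\infty\e^{-st}g(t)\,\dd t=F(s)\,\frac{1-\zeta}{s}.
\]
Each $\zeta$ with $0<|\zeta|\le1$ arises from infinitely many $s$, and $F$ has finitely many zeros.
Hence $G(\zeta)\ne0$ for such $\zeta$, unless $\zeta=1$.
At $s=0$ the integral equals $hF(0)$, so $G(1)\ne0$ if $F(0)\ne0$.

Thus $G=\zeta^D(1-\zeta)^\nu G_1$, where $G_1$ has no zero in $|\zeta|\le1$, and $\nu=0$ if $F(0)\ne0$.
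By spectral factorization of a positive rational function, $\|G_1\|=|G_2|$ on the unit circle for a real rational scalar $G_2$ without zeros or poles in $|\zeta|\le1$.
Put $\Theta:=\zeta^DG_1/G_2$ and $G_o:=(1-\zeta)^\nu G_2$. This gives (1) and (2).

Write the coordinates of $G_1/G_2$ over a common denominator with no zero in $|\zeta|\le1$.
The greatest common divisor of the numerators has no zero there either.
B\'ezout's identity for polynomials therefore gives a stable row $L$ with $LG_1/G_2=1$. This proves (3).

\section{Proof of Lemma \ref{lem:energy}}
\label{app:energy}
The shifts of the pulse response of $\Theta$ are orthonormal and decay exponentially.
If $\psi\in\ell^2$ vanishes up to time $n$, then so does $\Theta\psi$, and
\begin{equation}
 \ip{f_{\ge n}}{\Theta\psi}=\ip{f}{\Theta\psi}=0 .
 \label{eq:orth}
\end{equation}

(1) For $y'$ as in \eqref{eq:E}, we have $(Gy')_{\ge n}=f_{\ge n}+\Theta\psi$ with $\psi=(G_oy')_{>n}$.
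By Beurling's theorem \cite{Dur}, the polynomial multiples of a stable rational function with no zero in $|\zeta|<1$ are dense in $H^2$.
So these $\psi$ are dense among the $\ell^2$ sequences that vanish up to time $n$.
By \eqref{eq:orth}, the infimum is $\|f_{\ge n}\|^2$.

(2) Let $\theta_j$ be the coefficients of $\Theta$.
The sequence $(f_{n+i})_{i\ge0}$ lies in the span of the sequences $(\theta_{j+i})_{i\ge0}$, $j\ge0$.
This span is finite dimensional because $\Theta$ is rational.
On it, the $\ell^2$ norm is equivalent to the norm $\sup_i\rho^{-i}\|f_{n+i}\|$, and (2) follows.

(3) Put $z:=(\Theta\psi)_{<T}$ and $\psi':=\psi_{<T-D}$.
Since $\Theta$ contains the factor $\zeta^D$, we have $z=(\Theta\psi')_{<T}$.
Since $L$ is stable and causal and $L\Theta=\zeta^D$, we have $\|\psi'\|\le C\|z\|$.
By \eqref{eq:orth} and (2),
\[
 |\ip{f_{\ge n}}{z}|=|\ip{f_{\ge T}}{\Theta\psi'}|\le\epsilon\|z\|,\qquad
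 \epsilon:=C\rho^{T-n}\|f_{\ge n}\| .
\]
Therefore
\[
 \|(f_{\ge n})_{<T}-z\|^2\ge\|f_{\ge n}\|^2-\|f_{\ge T}\|^2-2\epsilon\|z\|+\|z\|^2
 \ge\|f_{\ge n}\|^2-\|f_{\ge T}\|^2-\epsilon^2 .
\]
Another application of (2) gives (3).

(4) Continue $y$ by zero.
The output from time $n$ on is then $w=\sum_{j\ge0}y_{n-j}(g_{j+i})_{i\ge0}$.
The $j$th sequence in this sum has $\bar\gamma$-weighted norm at most $C\rho^j$, so the Cauchy--Schwarz inequality gives the first bound.
The sequence $w$ lies in a finite-dimensional space that does not depend on $n$, and $\|w\|\le C\sup_m|y_m|$.
On this space, $\cE_n^\gamma$ is a quadratic form in $w$ that does not depend on $n$.
For each fixed continuation, the sum in \eqref{eq:E} is continuous in $\gamma\in[1,\bar\gamma]$.
So the forms decrease pointwise to $\cE_n$ as $\gamma\downarrow1$.
In finite dimensions, this convergence is uniform on bounded sets.

\section{Proof of Lemma \ref{lem:power}}
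\label{app:power}
Write $s^i:=s_{n_i}$, and split $v^{(n_i)}=v_i^-+v_i^+$ into its parts before time $n_i$ and from time $n_i$ on.
We use Kolmogorov's inequality: a square integrable martingale $Y_k$ in a Hilbert space satisfies $\Pr(\max_{k\le K}\|Y_k\|>c)\le\Ex\|Y_K\|^2/c^2$.

First, we treat the coefficients and the parts $v_i^-$.
By \eqref{eq:scale}, Assumption~\ref{ass:PE}, and $\ell_n\le C/n$, we have $|a_{n_i}|^2\le Cs^i/n_i^2$.
Define $\|v\|_\star^2:=\sum_{n\ge0}\|v_n\|^2/(n+1)$, so that $\|v_{<t}\|\le\sqrt t\,\|v\|_\star$.
Since $\|u^a_n\|\le C|a|$,
\[
 |a_{n_i}|^2+\|v_i^-\|_\star^2\le Cs^i\,n_i^{-2}(1+\log n_i)\le Cs^in_i^{-3/2}.
\]
Since $s^i\le n_i-n_{i-1}$, the sum of these bounds is at most $C\sum_{n>n_0}n^{-3/2}\le Cn_0^{-1/2}$.
Hence, except with probability $Cn_0^{-1/2}$, we have for all $k$
\begin{equation}
 \Bigl|\sum_{i\le k}\varepsilon_ia_{n_i}\Bigr|\le\varrho,\qquad
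 \Bigl\|\sum_{i\le k}\varepsilon_iv_i^-\Bigr\|_\star\le1-\sqrt\vartheta .
 \label{eq:minus}
\end{equation}

Next, we treat the parts $v_i^+$.
By \eqref{eq:s}, $\|v_i^+\|^2\le s^i$, so
\[
 \Bigl\|\sum_{i\le k}\varepsilon_iv_i^+\Bigr\|^2\le\vartheta^2n_k+Y_k,\qquad
 Y_k:=2\sum_{i<j\le k}\varepsilon_i\varepsilon_j\ip{v_i^+}{v_j^+},
\]
where $Y_k$ is a martingale.
For $i<j$, Lemma~\ref{lem:energy}(2) gives $\ip{v_i^+}{v_j^+}^2\le Cs^is^j\rho^{2(n_j-n_i)}$, and we have $s^j\le n_j-n_i$. Therefore
\[
 \Ex Y_k^2=4\sum_{i<j\le k}\ip{v_i^+}{v_j^+}^2\le C\sum_{i\le k}s^i\sum_{m\ge1}m\rho^{2m}\le Cn_k .
\]
Apply Kolmogorov's inequality on each range $2^mn_0<n_k\le2^{m+1}n_0$, and sum over $m\ge0$.
The probability that $Y_k>(\vartheta-\vartheta^2)n_k$ for some $k$ is then at most $C/n_0$.
Outside this event,
\begin{equation}
 \Bigl\|\sum_{i\le k}\varepsilon_iv_i^+\Bigr\|^2\le\vartheta n_k\quad\text{for all }k.
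 \label{eq:plus}
\end{equation}

Finally, fix $k$ and $t$.
Only the $v_i^+$ with $n_i<t$ contribute before time $t$, and by \eqref{eq:plus} their signed sum has norm at most $\sqrt{\vartheta t}$.
By \eqref{eq:minus}, the $v_i^-$ contribute at most $(1-\sqrt\vartheta)\sqrt t$.
The triangle inequality gives \eqref{eq:good}.

\begin{thebibliography}{99}
\bibitem{AzoWar} K. S. Azoury and M. K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, \emph{Machine Learning} 43 (2001).
\bibitem{BasBer} T. Ba\c{s}ar and P. Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed., Birkh\"auser, 1995.
\bibitem{CHQM} J. Chen, S. Hara, L. Qiu, and R. H. Middleton, Best achievable tracking performance in sampled-data systems via LTI controllers, \emph{IEEE Trans. Automat. Control} 53 (2008).
\bibitem{CheFra} T. Chen and B. A. Francis, \emph{Optimal Sampled-Data Control Systems}, Springer, 1995.
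\bibitem{Dur} P. L. Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.
\bibitem{EllNel} S. J. Elliott and P. A. Nelson, Active noise control, \emph{IEEE Signal Process. Mag.} 10 (1993).
\bibitem{FosSim} D. J. Foster and M. Simchowitz, Logarithmic regret for adversarial online control, arXiv:2003.00189, 2020.
\bibitem{HSK} B. Hassibi, A. H. Sayed, and T. Kailath, $H^\infty$ optimality of the LMS algorithm, \emph{IEEE Trans. Signal Process.} 44 (1996).
\bibitem{MiyKaj} S. Miyoshi and Y. Kajikawa, Statistical-mechanics approach to theoretical analysis of the FXLMS algorithm, \emph{IEICE Trans. Fundamentals} E101-A (2018).
\bibitem{Mor} D. R. Morgan, An analysis of multiple correlation cancellation loops with a filter in the auxiliary path, \emph{IEEE Trans. Acoust. Speech Signal Process.} 28 (1980).
\bibitem{MorCra} E. Moroshko and K. Crammer, Weighted last-step min-max algorithm with improved sub-logarithmic regret, \emph{Theoret. Comput. Sci.} 558 (2014).
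\bibitem{NHY} M. Nagahara, K. Hamaguchi, and Y. Yamamoto, Active noise control with sampled-data filtered-$x$ adaptive algorithm, arXiv:1308.3300, 2013.
\bibitem{QiuDav} L. Qiu and E. J. Davison, Performance limitations of non-minimum phase systems in the servomechanism problem, \emph{Automatica} 29 (1993).
\bibitem{RupSay} M. Rupp and A. H. Sayed, Robust FxLMS algorithms with improved convergence performance, \emph{IEEE Trans. Speech Audio Process.} 6 (1998).
\bibitem{Sar} D. Sarason, Nevanlinna--Pick interpolation with boundary data, \emph{Integral Equations Operator Theory} 30 (1998).
\bibitem{SHHC} B. Sayyarrodsari, J. P. How, B. Hassibi, and A. Carrier, Estimation-based synthesis of $H_\infty$-optimal adaptive FIR filters for filtered-LMS problems, \emph{IEEE Trans. Signal Process.} 49 (2001).
\bibitem{Sim} M. Simchowitz, Making non-stochastic control (almost) as easy as stochastic, arXiv:2006.05910, 2020.
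\bibitem{TakWar} E. Takimoto and M. K. Warmuth, The minimax strategy for Gaussian density estimation, \emph{Proc. COLT}, 2000.
\bibitem{Vov} V. Vovk, Competitive on-line statistics, \emph{Internat. Statist. Rev.} 69 (2001).
\bibitem{WeiOrd} M. J. Weinberger and E. Ordentlich, On delayed prediction of individual sequences, \emph{IEEE Trans. Inform. Theory} 48 (2002).
\bibitem{Yam} Y. Yamamoto, A function space approach to sampled data control systems and tracking problems, \emph{IEEE Trans. Automat. Control} 39 (1994).
\bibitem{YanGuoYan} F. Yang, J. Guo, and J. Yang, Stochastic analysis of the filtered-x LMS algorithm for active noise control, \emph{IEEE/ACM Trans. Audio Speech Lang. Process.} 28 (2020).
\end{thebibliography}

\end{document}
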